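# Compatible subsets under worst-case quartet errors: the Turán bound is optimal up to a logarithmic term

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** The quartet algorithm M-VOTE of Wu, Kao, Lin and You starts from a compatible subset, a set of $m$ taxa whose quartet topologies all fit one phylogeny. They proved that such a subset exists if the fraction of wrong quartets is below $1/\binom m4$, and for $m=5$ they search for one in $O(n^5)$ time. We ask how far the guarantee and the search can be improved when the errors are placed arbitrarily.

**Results:** Let $a$ be the least independence number of a 4-uniform hypergraph with $n$ vertices and at most $k$ edges. Any $k$ quartet errors leave a compatible subset of size $a$. For every phylogeny on $n$ taxa, we construct at most $k$ errors that leave none larger than $a+24\log_2 a+7$. Hence the optimal replacement $\kappa_m$ for $1/\binom m4$, for large $n$, is $(\tau+o(1))/m^3$ as $m\to\infty$. Here $\tau$ is the corresponding Turán constant, known to lie between 6 and 16.96. We also show that $1/4\le\kappa_5\le5/16$. For fixed $m\ge5$ and a fixed error fraction below $\kappa_m$, a compatible $m$-subset can be found in constant expected time. Above $\kappa_m$, deciding whether one exists needs $\Omega(n^4)$ queries in the worst case, and $n^{m-o(1)}$ time under the hyperclique hypothesis.

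**Conclusion:** Against worst-case errors, accepting compatible subsets in place of error-free ones gains only logarithmically many taxa, whatever the shape of the true phylogeny.

## Background

A *phylogeny* on a set $S$ of $n$ taxa is an unrooted tree with leaf set $S$ whose internal nodes have degree 3. A *quartet* is a set of four taxa. It has three possible topologies, one for each division into two pairs, and we write $[w,x|y,z]$ for the topology with pairs $\{w,x\}$ and $\{y,z\}$. Quartet methods estimate a topology for every quartet and then assemble the estimates into one tree. An estimate that disagrees with the true phylogeny is a *quartet error*. A subset of $S$ is *compatible* if one phylogeny on it satisfies the estimates for all of its quartets.

Wu, Kao, Lin and You [1] studied independent errors of probability $p<1/3$. Their algorithms insert taxa one at a time by voting, and the first insertions are the least reliable. Their algorithm M-VOTE therefore begins with an exhaustive search for a compatible 5-subset, and they proposed larger subsets as a way to gain accuracy. They supported this step with a worst-case guarantee [1, Lemma 5]: fewer than $\binom n4/\binom m4$ errors, however placed, leave a compatible $m$-subset.

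Related work falls into two groups. The first concerns reconstruction. Brown and Truszkowski [2] recover the true phylogeny from independent errors in $O(n\log n)$ time with high probability, and Arvanitakis et al. [3] study approximate recovery from sampled quartets. The second concerns compatibility. Alon, Snir and Yuster [4] construct quartet sets that are far from compatible although every small collection of their quartets is compatible. Lin [5] studies how to test a complete quartet set with few queries. Finding a largest compatible subset is a case of the maximum agreement supertree problem, which is NP-hard in general [6]. To our knowledge, the number of errors needed to destroy all compatible $m$-subsets has not been determined.

One improvement of [1, Lemma 5] is immediate. The errors form a 4-uniform hypergraph whose independent sets are compatible, so every lower bound for Turán's hypergraph problem applies. De Caen's bound [7] replaces $1/\binom m4$ by $1/\binom{m-1}3$ as $n\to\infty$, and a recent preprint improves his leading constant for large $m$ [8]. Turán constructions do not transfer in the same way, because a subset that contains errors can still be compatible with a wrong phylogeny. Moreover, the optimal hypergraphs are unknown [9,10], so they cannot be checked by inspection.

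In this paper, we show that any Turán construction can be turned into quartet errors on any phylogeny, at a loss of logarithmically many taxa (Theorem 9). The main tool also bounds how wrong a compatible subset can be when the error locations are arbitrary and the wrong topologies are random (Theorem 7). Finally, we show that the cost of finding a compatible subset jumps at the threshold for its guaranteed existence (Theorem 11).

## Methods

We first fix the notation, then give the constructions, and then turn to running time. Logarithms are to base 2.

### Error models and Turán numbers

Throughout, $T$ is the true phylogeny on $S$, with $|S|=n\ge4$, and $Q$ contains one topology for each quartet. Let $c(Q)$ be the largest size of a compatible subset. Let $c(T,k)$ be the minimum of $c(Q)$ over all $Q$ with at most $k$ errors.

For $n\ge m\ge5$, let $K(T,m)$ be the least number of errors in a set $Q$ with no compatible $m$-subset. Such sets exist by Theorem 4 below. Let $K(n,m)=\min_T K(T,m)$. Deleting a random taxon preserves the expected error fraction, so $K(n,m)/\binom n4$ is nondecreasing in $n$. Its limit $\kappa_m$ is the supremum of the constants that can replace $1/\binom m4$ in [1, Lemma 5] for large $n$.

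A *$p$-model* for $T$ is a random $Q$ in which each quartet has its true topology with probability $1-p$ and each wrong topology with probability $p/2$. Different quartets may be dependent. The model of [1] is the independent $p$-model.

A *4-graph* is a 4-uniform hypergraph, and a vertex set is *independent* if it contains no edge. Let $t(n,m)$ be the least number of edges in a 4-graph on $n$ vertices with no independent $m$-set. Let $a(n,k)\ge3$ be the least independence number of a 4-graph with $n$ vertices and at most $k$ edges.

**Lemma 1** (see [7,9,10]) *Let $n\ge m\ge4$.*

*(a) The ratio $t(n,m)/\binom n4$ is nondecreasing in $n$. Denote its limit by $t_m$.*

*(b) (de Caen) $t(n,m)\ge\dfrac{n-m+1}{n-3}\dbinom n4\Big/\dbinom{m-1}3$.*

*(c) The limit $\tau=\lim_{m\to\infty}m^3t_m$ exists, and $6\le\tau<16.96$.*

In Sidorenko's notation [10], $\tau=24\,t_*(4)$, and the upper bound is his inequality $t_*(4)<0.706335$.

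### Crossing topologies

Suppose the taxa have a circular order. If $w,x,y,z$ occur in this order, we call $[w,y|x,z]$ the *crossing* topology of their quartet.

A plane drawing of $T$ gives a circular order of $S$ (see [11]). Disjoint paths of the drawing do not cross, so $T$ satisfies no crossing topology. Each quartet thus has one crossing wrong topology and one non-crossing wrong topology.

A *random drawing* chooses the cyclic order of the three edges at each internal node uniformly and independently. Suppose $T$ satisfies $[w,x|y,z]$. Reversing the choice at the node where the paths between $w$, $x$ and $y$ meet exchanges $w$ and $x$ in the order of the quartet. So in a random drawing, each wrong topology is the crossing one with probability $1/2$.

A *cherry* is a pair of leaves with a common neighbour. The following facts are proved in Appendix A. Part (b) was observed in [1].

**Lemma 2** *Let $R$ be a phylogeny on five taxa.*

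*(a) $R$ has exactly two cherries, which are disjoint. It satisfies a quartet topology if and only if one of the two pairs of that topology is a cherry.*

*(b) Any other phylogeny on these taxa differs from $R$ on 2, 4 or 5 quartets.*

*(c) For any circular order, at most three quartet topologies of $R$ are crossing.*

Thus a 5-subset is incompatible if it contains exactly one error, exactly three errors, or at least four crossing topologies.

When the taxa are partitioned into groups, a subset is *transversal* if it has at most one taxon in each group. A topology on a transversal quartet can be read as a topology on its four groups.

**Lemma 3** *Let the taxa be circularly ordered and partitioned into groups, and let every non-transversal quartet have its crossing topology in $Q$. Let $X$ be compatible and non-transversal, with $|X|\ge5$.*

*(a) $X$ meets exactly $|X|-1$ groups.*

*(b) Suppose the groups are arcs of the order. Take the group that $X$ meets twice and any three other groups that it meets. Then both non-crossing topologies on these four groups occur in $Q$.*

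PROOF. If (a) fails, then $X$ has three taxa in one group, or two in each of two groups. Extend these taxa to a 5-subset of $X$. All five of its quartets are non-transversal and hence crossing, contrary to Lemma 2(c).

For (b), let the five taxa of $X$ in these groups be $u,u',x,y,z$ in circular order, where $u$ and $u'$ share a group. Their phylogeny satisfies
$$[u,x|u',y],\qquad[u,x|u',z],\qquad[u,y|u',z].$$
The only two disjoint pairs that account for all three topologies are $\{u,x\}$ and $\{u',z\}$, so these are its cherries. Hence $Q$ contains $[u,x|y,z]$ and $[u',z|x,y]$, which give the two non-crossing topologies on the four groups. □

### An explicit construction for every $m\ge5$

Our first construction uses Giraud's 4-graph [12]. Its edge counts on 5-sets combine well with Lemma 2.

**Theorem 4** *Let $m\ge5$, $s=\lfloor(m-1)/4\rfloor$ and $p=5/(16s^3)$. Every phylogeny has a $p$-model in which no $m$-subset is ever compatible. Moreover,*
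$$\binom{m-1}{3}^{-1}\le\kappa_m\le\frac5{16s^3}.$$
*In particular, $1/4\le\kappa_5\le5/16$.*

PROOF. Make the following choices uniformly and independently. Put each taxon in one of $s$ classes, and call it a row or a column. Give each row–column pair a bit. Take a random drawing of $T$.

Give a quartet its crossing topology if it lies in one class and consists of four rows, four columns, or two rows and two columns whose four bits have even sum. Leave all other quartets correct. The error probability is $s^{-3}(2/16+3/16)=p$, and the random drawing makes the two wrong topologies equally likely.

Every $m$-subset has five taxa in one class. By symmetry, assume that at least three of them are rows.

- Five rows give five crossing topologies.
- Four rows and one column give exactly one error.
- With three rows and two columns, assign to each row the parity of its two bits. The errors correspond to the pairs of rows with equal parity, and there are one or three such pairs.

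In each case the five taxa are incompatible. Some outcome has at most $p\binom n4$ errors, so $\kappa_m\le p$. Error-free subsets are compatible, so $\kappa_m\ge t_m$, and Lemma 1(b) gives the lower bound. □

Since $5/16<1/3$, the search in M-VOTE can fail with certainty even when each individual quartet has a distribution allowed in [1].

### Correctness of compatible subsets when the wrong topologies are random

For a general 4-graph we have no parity structure, and we use randomness instead. The first step iterates the argument of [2, Lemma 4] that distinct phylogenies on $m$ taxa differ on at least $m-3$ quartets.

**Lemma 5** *Suppose that at least $j\ge1$ taxa must be deleted to make two phylogenies on the same $m$ taxa agree. Then $m\ge j+3$, and the phylogenies differ on at least $j(m-2)/2$ quartets.*

PROOF. The phylogenies agree on any three taxa, so $m\ge j+3$.

Consider two distinct phylogenies on the same $r$ taxa. Each has an edge such that the two resulting bipartitions cut the taxa into four nonempty blocks. Otherwise all their splits would be pairwise compatible and would belong to one tree [11], which is impossible for distinct binary trees. The phylogenies differ on every quartet with one taxon in each block.

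Let the block sizes be $r_1\le r_2\le r_3\le r_4$. A taxon of the smallest block lies in $r_2r_3r_4$ such quartets. If $r_1=1$, this number is at least $r_2+r_3+r_4-2=r-3$. If $r_1\ge2$, it is at least $4r_4\ge r$.

Delete this taxon and repeat. Starting from $r=m$, we can do so $j$ times, and no quartet is counted twice. The number of differing quartets is therefore at least
$$\sum_{i=0}^{j-1}(m-3-i)=\frac{j(2m-j-5)}2\ge\frac{j(m-2)}2.\qquad□$$

We now take a union bound over trees, as is done for random quartet sets in [4]. By Lemma 5, each necessary deletion forces $\Omega(m)$ coin tosses, whereas an $m$-subset of $N$ vertices and a tree on it take only $O(m\log N)$ bits to describe.

**Lemma 6** *Let $H$ be a 4-graph on $N\ge4$ vertices, and toss an independent fair coin for each edge. With probability at least $1-(2N)^{-6}$, the following holds for every vertex set $I$, every circular order of $I$, and all phylogenies $R,R'$ on $I$. If*

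*(i) $R$ and $R'$ differ exactly on the edges of $H$ inside $I$, and*

*(ii) each such edge shows heads if and only if its topology in $R'$ is crossing,*

*then $I$ can be made independent by deleting at most $6\log(2N)$ vertices.*

PROOF. Let $j=\lfloor6\log(2N)\rfloor+1$. A counterexample with $|I|=m$ needs at least $j$ deletions. By (i) and Lemma 5, we have $m\ge j+3\ge6$, and $I$ contains at least $j(m-2)/2\ge jm/3$ edges.

Fix a set $I$ with that many edges, a circular order of $I$, and $R'$. Condition (ii) prescribes every coin inside $I$, so it has probability at most $2^{-jm/3}\le(4N^2)^{-m}$. There are at most $N^m$ choices for $I$ with its order, and $(2m-5)!!\le(2N)^m$ choices for $R'$. Hence a counterexample exists with probability at most
$$\sum_{m\ge j+3}(2N^2)^m(4N^2)^{-m}\le2^{-j}\le(2N)^{-6}.\qquad□$$

Call an outcome of the coins *good* if it has the property in Lemma 6.

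**Theorem 7** *Fix $T$ and any set $H$ of quartets. Give each quartet of $H$ one of its two wrong topologies, uniformly and independently, and leave all other quartets correct.*

*(a) With probability at least $1-(2n)^{-6}$, every compatible subset can be made error-free by deleting at most $6\log(2n)$ taxa.*

*(b) For $n$ divisible by 3, there are $T$ and $H$ such that, with probability $1-o(1)$, some compatible subset needs at least $(1/3-o(1))\log n$ deletions.*

PROOF. For (a), fix a drawing of $T$ and let heads mean crossing. Apply Lemma 6, taking $R$ to be the restriction of $T$ and $R'$ the phylogeny of the compatible subset.

For (b), take a phylogeny with $n/3$ leaves and replace leaf $i$ by a rooted tree on a set $P_i$ of three taxa. This gives $T$. Obtain $T'$ by choosing a different rooted tree on every $P_i$. The two phylogenies differ exactly on the quartets that contain some $P_i$, and we let $H$ consist of these quartets.

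Join $i$ and $j$ if $Q$ agrees with $T'$ on the six members of $H$ inside $P_i\cup P_j$. These events are independent and have probability $1/64$. With probability $1-o(1)$, the resulting random graph has a clique of size $r=(2-o(1))\log_{64}(n/3)=(1/3-o(1))\log n$ [13]. On the union of the corresponding sets $P_i$, the set $Q$ agrees with $T'$, so this union is compatible. An error-free subset of it either has at most three taxa or omits a taxon from each $P_i$. For $r\ge2$, both cases require at least $r$ deletions. □

### Matching the Turán bound on every phylogeny

Applying Theorem 7(a) to an optimal 4-graph loses $O(\log n)$ taxa, which says nothing when $m$ is fixed and $n$ grows. To remove the dependence on $n$, we toss the coins on a 4-graph with only $a^4$ vertices and let each vertex stand for a group of taxa. The non-transversal quartets then become additional errors. We pay for them by moving a small fraction of the taxa to a separate set $B$. Table 1 gives the construction.

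**Table 1:** Q-CROSS($T,a$), for an integer $a\ge3$.

| Step | Action |
|---|---|
| 1 | Let $N=a^4$. Fix a 4-graph $H$ on $\{1,\dots,N\}$ with $t(N,a+1)$ edges and no independent $(a+1)$-set. Fix a good outcome of its coins. |
| 2 | Take a random drawing of $T$. |
| 3 | Independently put each taxon in $B$ with probability $1/a$, and otherwise in a uniformly random one of the groups $A_1,\dots,A_N$. Let $A=S\setminus B$. |
| 4 | Give the crossing topology to every quartet inside $B$ and every non-transversal quartet inside $A$. |
| 5 | If the groups of a transversal quartet inside $A$ form an edge of $H$, give the quartet its crossing topology for heads and its non-crossing wrong topology for tails. |
| 6 | Leave all other quartets correct, and output $Q$. |

**Lemma 8** *Q-CROSS($T,a$) is a $p$-model with $p\le t(N,a+1)/\binom N4$. Every output satisfies $c(Q)\le a+24\log a+7$.*

PROOF. By Step 3, all quartets have the same error probability $p$. Whether a quartet is left correct, made crossing, or made wrong and non-crossing does not depend on the drawing. So by Step 2, its two wrong topologies are equally likely.

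Let $\rho=t(N,a+1)/\binom N4$. Lemma 1(b) gives $\rho\ge(1-a/N)\cdot6/a^3\ge5/a^3$. A quartet lies inside $B$ with probability $a^{-4}$, and two of its taxa share a group with probability at most $6/N$. Also $(1-1/a)^4\le1-4/a+6/a^2\le1-2/a$. Therefore
$$p\le\frac1{a^4}+\frac6{a^4}+\Bigl(1-\frac1a\Bigr)^4\rho\le\rho+\frac7{a^4}-\frac{2\rho}a\le\rho.$$

Now let $X$ be compatible with $|X|\ge5$. By Lemma 2(c), $X$ is not contained in $B$.

Suppose $X$ meets both $A$ and $B$. Every error lies inside $A$ or inside $B$. An error in $X$, together with a taxon of $X$ from the other side, would form a 5-subset with exactly one error. Hence $X$ is error-free, and $|X\cap B|\le3$. The set $X\cap A$ either has at most three taxa, or is transversal with its groups independent in $H$. So $|X|\le a+3$.

Suppose finally that $X\subseteq A$. By Lemma 3(a), deleting at most one taxon makes $X$ transversal. Identify the remaining taxa with the set $I$ of their groups, in the circular order inherited from the drawing. By Steps 5 and 6, the restrictions of $T$ and of the phylogeny of $X$ satisfy (i) and (ii) of Lemma 6. Since the coins are good,
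$$|X|\le1+a+6\log(2N)=a+24\log a+7.\qquad□$$

**Theorem 9** *For every phylogeny $T$ on $n\ge4$ taxa and every $k\ge0$, with $a=a(n,k)$,*
$$a\le c(T,k)\le a+24\log a+7.$$

PROOF. Any set of at most $k$ errors leaves an error-free subset of size $a$, which gives the lower bound.

If $n<a^4$, take a 4-graph on $S$ with at most $k$ edges and independence number $a$. By Theorem 7(a), some choice of wrong topologies on its edges gives $c(Q)\le a+6\log(2n)\le a+24\log a+6$.

If $n\ge a^4$, use Q-CROSS($T,a$). By Lemmas 8 and 1(a), its expected number of errors is $p\binom n4\le t(n,a+1)\le k$. Some output therefore has at most $k$ errors, and Lemma 8 bounds its compatible subsets. □

**Corollary 10** *Let $n\ge m$, and suppose that $m'=m-\lceil24\log m\rceil-7$ is at least 4. Then every phylogeny $T$ on $n$ taxa satisfies*
$$t(n,m)\le K(T,m)\le t(n,m').$$
*Consequently $\kappa_m=(\tau+o(1))/m^3$ as $m\to\infty$.*

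PROOF. The left inequality holds because error-free subsets are compatible. For $k=t(n,m')$ we have $a(n,k)\le m'-1$, so Theorem 9 gives $c(T,k)\le m-1$. This is the right inequality. Hence $t_m\le\kappa_m\le t_{m'}$. Since $m'/m\to1$, Lemma 1(c) completes the proof. □

The same threshold governs dependent errors. By Markov's inequality, every $p$-model has a compatible $m$-subset with probability at least $1-p/\kappa_m-o(1)$ as $n\to\infty$. On the other hand, Q-CROSS($T,m'-1$) never has one, and its error probability is at most $t_{m'}$, which is $(1+o(1))\kappa_m$ as $m\to\infty$.

### The time needed to find a compatible subset

As in [1], reading one quartet topology takes constant time. Exhaustive search then takes $O(n^m)$ time for fixed $m$.

An *$m$-clique* of a 4-graph is a set of $m$ vertices all of whose 4-subsets are edges. The *hyperclique hypothesis* for 4-graphs [14] states that, for fixed $m\ge5$ and $\delta>0$, no algorithm detects an $m$-clique in a 4-graph on $\nu$ vertices in $O(\nu^{m-\delta})$ time. Algorithms may be randomized with bounded error. Part (a) below is the standard supersaturation argument (see [9]).

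**Theorem 11** *Fix $m\ge5$ and $0\le\rho\le1$. Consider inputs $Q$ that have at most $\rho\binom n4$ errors with respect to an unknown phylogeny.*

*(a) If $\rho<\kappa_m$ and $n$ is large enough, a compatible $m$-subset can be found in constant expected time.*

*(b) If $\rho>\kappa_m$, deciding with bounded error whether a compatible $m$-subset exists needs $\Omega(n^4)$ queries in the worst case. Under the hyperclique hypothesis, it cannot be done in $O(n^{m-\delta})$ time for any $\delta>0$.*

PROOF. For (a), fix $N$ with $K(N,m)>\rho\binom N4$. By Markov's inequality, a random $N$-subset has fewer than $K(N,m)$ errors with probability at least $1-\rho\binom N4/K(N,m)>0$. It then contains a compatible $m$-subset. Sample $N$-subsets and search each one until this happens.

For (b), let $W=W_1\cup\dots\cup W_m$ consist of $m$ groups of $\nu$ taxa, and let $G$ be a 4-graph of transversal quartets of $W$. Detecting an $m$-clique in such a $G$ is as hard as the general problem: take $m$ copies of the vertex set, and keep the transversal quartets that are copies of edges. We build an input $Q$ whose compatible $m$-subsets are exactly the $m$-cliques of $G$.

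*Construction.* Fix $N\ge m$ with $\kappa_m+(4m+6)/N\le\rho$. Fix a phylogeny $T_0$ on $N$ taxa and a set $Q_0$ that has $K(N,m)$ errors and no compatible $m$-subset. Replace each taxon of $T_0$ by a subtree on a group of $\nu$ taxa, and let $U$ be the union of these groups. Attach the taxa of $W$ arbitrarily to obtain $T$, which has $n=(N+m)\nu$ taxa.

Arrange all groups as arcs of a circle. This order need not come from a drawing of $T$. The groups of $W$ appear in the order $1,\dots,m$ if $m\ge6$, and in the order $2,5,1,4,3$ if $m=5$. Define $Q$ as follows.

- A quartet that is non-transversal, or that meets both $U$ and $W$, gets its crossing topology.
- A transversal quartet inside $U$ gets the topology that $Q_0$ gives to its groups.
- A transversal quartet inside $W$, with group indices $h<i<j<l$, gets $[h,i|j,l]$ if it is an edge of $G$. Otherwise it gets $[h,l|i,j]$ if $h+i+j+l$ is odd, and $[h,j|i,l]$ if this sum is even.

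At most a fraction $4m/N$ of the quartets meet $W$, and at most a fraction $6/N$ are non-transversal. The remaining errors number $K(N,m)\nu^4\le\kappa_m\binom n4$. So $Q$ has at most $\rho\binom n4$ errors.

On any four groups of $W$, one topology is *forbidden*, in that the rule never assigns it. It is $[h,j|i,l]$ for an odd sum and $[h,l|i,j]$ for an even sum. On five consecutive indices, renamed $1,\dots,5$ (which preserves the parity of each sum), the forbidden topologies are
$$[1,4|2,3],\quad[1,3|2,5],\quad[1,5|2,4],\quad[1,4|3,5],\quad[2,5|3,4].\tag{1}$$

An $m$-clique of $G$ is compatible, because it fits the caterpillar with leaf order $1,\dots,m$. Conversely, let $X$ be a compatible $m$-subset.

*$X$ lies in $W$.* A 5-subset that meets both $U$ and $W$ has at least four crossing topologies, so $X\subseteq U$ or $X\subseteq W$. Suppose $X\subseteq U$. Then $X$ is not transversal, by the choice of $Q_0$. But only one topology occurs on any four groups of $U$, which contradicts Lemma 3(b).

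*$X$ is transversal.* Suppose not. If $m=5$, each topology in (1) has a pair of neighbours in the circular order $2,5,1,4,3$, and so is non-crossing. This contradicts Lemma 3(b).

If $m\ge6$, then $X$ meets $m-2$ groups besides the repeated one. Since $m-2>\lceil m/2\rceil$, their indices include both parities. Since $m-2\ge4$, we can choose three of them whose sum with the repeated index is even. The forbidden topology on these four groups is non-crossing, again contradicting Lemma 3(b).

*$X$ is a clique.* Name each taxon of $X$ by its group. Every pair other than $\{1,2\}$ and $\{4,5\}$ occurs in (1). By Lemma 2(a), the phylogeny of $X$ restricts on any five consecutive taxa to the caterpillar in their natural order.

Suppose it restricts to the caterpillar on $1,\dots,i$, where $5\le i<m$. Then $\{i-1,i\}$ is a cherry of this restriction, and the topology $[i-2,i-1|i,i+1]$ places taxon $i+1$ on the pendant edge of $i$. By induction, the phylogeny of $X$ is the caterpillar on $1,\dots,m$. Every quartet of $X$ therefore has the form $[h,i|j,l]$ with $h<i<j<l$, and is an edge of $G$.

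*Lower bounds.* The construction takes $O(\nu^4)$ time, and $n=O(\nu)$. An $O(n^{m-\delta})$-time algorithm, where we may assume $\delta\le1$, would therefore refute the hyperclique hypothesis.

For the query bound, let $G$ contain all transversal quartets except possibly those on $W_1,W_2,W_3,W_4$. A clique exists exactly when at least one of these $\nu^4$ quartets is an edge. Each query to $Q$ reveals at most one of these bits, and computing their disjunction with bounded error needs $\Omega(\nu^4)$ queries. □

## Discussion and Conclusions

The guarantee of [1, Lemma 5] can be improved by a factor of $(\tau/24+o(1))m$ and by no more. The matching errors exist on every phylogeny, so knowing the shape of the true tree does not change the leading constant. Every bound on $\tau$, including those of [8,10], is therefore also a bound for compatible subsets, and conversely. For $m=5$, the constant $1/5$ cannot be raised beyond $5/16$. Under the hyperclique hypothesis, the exponent of the $O(n^5)$ search in M-VOTE is optimal in the worst case at every fixed error fraction above $5/16$.

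These limits concern worst-case or dependent errors, and they concern the search for a compatible subset. They are not lower bounds for reconstruction under independent errors. In that model, for fixed $m$ and $p<1$, one of $\lfloor n/m\rfloor$ disjoint $m$-subsets is error-free with probability tending to 1.

We have not determined the numerical value of $\tau$, which is an open case of Turán's problem. Three questions specific to phylogenies also remain. First, is $\kappa_m=t_m$ for every $m\ge5$? Secondly, can the logarithm in Theorem 9 be replaced by a constant? Theorem 7(b) shows that it cannot be removed from Lemma 6, so this would need another construction or structural information about optimal 4-graphs. Thirdly, for fixed $m$, is $K(T,m)/\binom n4$ asymptotically independent of the shape of $T$?

## Appendix A

PROOF OF LEMMA 2. (a) There is only one unlabelled phylogeny with five leaves. Name its cherries $\{w,x\}$ and $\{y,z\}$, and its remaining leaf $u$. Its quartet topologies are
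$$[w,x|y,z],\quad[w,x|u,y],\quad[w,x|u,z],\quad[u,w|y,z],\quad[u,x|y,z].$$
These are exactly the topologies that have a cherry as one of their pairs.

(b) Let $R'\ne R$. Suppose first that they share a cherry, say $\{w,x\}$. The other cherry of $R'$ then meets $\{y,z\}$, so by (a) the common topologies are exactly the three with the pair $\{w,x\}$.

Now suppose that they share no cherry. A common topology then consists of a cherry of $R$ and a disjoint cherry of $R'$, and the latter must contain $u$. At most one cherry of $R'$ contains $u$, and it is disjoint from exactly one cherry of $R$. So there is at most one common topology.

(c) Place the taxa on a pentagon in the given order. Both pairs of a crossing topology are diagonals. If a cherry consists of two neighbours, its three topologies are non-crossing. Otherwise both cherries are diagonals. Each diagonal forms a non-crossing topology with the two neighbouring vertices on one side of it. The two topologies obtained in this way are distinct, because each contains exactly one diagonal. □
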